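# Faster algorithms for the inverse min-max spanning tree problem under weighted $l_1$ norm with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse min-max spanning tree problem asks for the cheapest change of edge weights, within given bounds, that makes a prescribed spanning tree minimize the largest edge weight. Under the weighted $l_1$ norm, Yang and Zhang solved it by $O(m)$ minimum cut computations, which take $O(m^2)$ operations with the fastest known cut algorithm. Here the graph has $n$ vertices and $m$ edges. Using a recent theorem of Sun on near-minimum cuts, we give a deterministic strongly polynomial algorithm with $\tilde O(mn)$ operations. For integer data of absolute value at most $U$, we need only $\tilde O(\min\{m\sqrt n,\ m+n^2\}\log^2U)$ operations. Reductions from the negative triangle and orthogonal vectors problems show what further improvements would imply.

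**Keywords** Inverse min-max network problem · Weighted $l_1$ norm · Bound constraints · Parametric minimum cut · Strongly polynomial algorithms

## 1 Introduction

In an inverse optimization problem, a feasible solution is prescribed, and the parameters are to be changed as cheaply as possible so that it becomes optimal. Heuberger (2004) and Guan et al. (2025) survey the subject and its applications.

Most of this literature concerns sum objectives. For min-max objectives, Yang and Zhang (1998) treated the $l_1$ norm without bounds on the changes. Yang and Zhang (2007) allowed bounds and asymmetric costs. They proved that the inverse min-max spanning tree problem under weighted $l_1$ norm is solvable in strongly polynomial time, by computing a minimum cut for each of $O(m)$ candidate objective values. With the linear time minimum cut algorithm of Sun (2026), this takes $O(m^2)$ operations, and we know of no better bound. Later work has dealt with Hamming distances (Liu and Yao, 2008; Liu and Wang, 2009) and with partially prescribed trees (Tayyebi and Sepasian, 2020; Dong et al., 2026).

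The candidate cut problems form a parametric family. Parametric global minimum cuts with linear capacities were studied by Aissi et al. (2015, 2019) and Karger (2016). Our capacities are piecewise linear with up to $2m$ breakpoints, and all of them may change from one candidate to the next.

This paper improves the theorem of Yang and Zhang in two ways. First, for arbitrary data, we solve the problem with $\tilde O(mn)$ operations, where $\tilde O$ hides powers of $\log m$. This is an improvement once $m/n$ exceeds a fixed power of $\log m$. Second, for integer data of absolute value at most $U$, we solve it with
$$\tilde O\big(\min\{m\sqrt n,\ m+n^2\}\log^2U\big)$$
operations. For polynomially bounded data, this is subquadratic at every density and nearly linear on dense graphs. Both algorithms are deterministic. They use the theorem, from the preprint of Sun (2026), that all near-minimum cuts are arcs of two circular orders which can be found in linear time.

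We also give three reductions.

- For polynomially bounded data, an exponent of $m$ below $3/2$ would give a truly subcubic algorithm for finding negative triangles.
- A bound $O(m^{2-\varepsilon})$ independent of the size of the numbers would give a truly subquadratic algorithm for orthogonal vectors with unit-cost arithmetic.
- For the inverse maximum capacity path problem, a bound $O(m^{2-\varepsilon})$ for polynomially bounded data would refute the usual orthogonal vectors conjecture.

Section 2 presents the algorithms and Section 3 the reductions. Section 4 contains some concluding remarks.

## 2 Inverse min-max spanning tree problem under weighted $l_1$ norm with bound constraints

We first recall the reduction to cuts. We then divide the candidate objective values into a small number of phases, each served by two circular orders. The last two subsections search these orders, for arbitrary data and for integer data respectively. An *operation* is an arithmetic operation or a comparison.

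### 2.1 Reduction to cuts with a fixed objective value

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges; parallel edges are allowed. We are given a spanning tree $T^*$, weights $w$, bounds $b^+,b^-\ge0$ and costs $c^+,c^->0$. Write $x_+=\max\{x,0\}$ and $w(T)=\max_{e\in T}w(e)$. We seek $w^*$ with $w-b^-\le w^*\le w+b^+$ such that $w^*(T^*)\le w^*(T)$ for every spanning tree $T$, and
$$\sum_{e\in E}\big[c^+(e)(w^*(e)-w(e))_++c^-(e)(w(e)-w^*(e))_+\big]$$
is minimum. By *integer data* we mean that $w,b^\pm,c^\pm$ are integers of absolute value at most $U$, where $U\ge2$.

A *cut* is the set of edges leaving a nonempty proper subset of $V$, which is called a side of the cut. Put
$$p_0=\max_{e\in T^*}(w(e)-b^-(e)),\qquad A(p)=\sum_{e\in T^*}c^-(e)(w(e)-p)_+,$$
$$Q=\big(\{p_0\}\cup\{w(e),\ w(e)+b^+(e)\mid e\in E\}\big)\cap[p_0,w(T^*)].$$
A cut $K$ and a number $p$ form an *admissible pair* if $p_0\le p\le w(e)+b^+(e)$ for all $e\in K$. The following lemma restates the reduction of Yang and Zhang (2007).

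**Lemma 1.** *The inverse problem is feasible if and only if an admissible pair exists. Its optimal cost is the minimum of*
$$A(p)+\sum_{e\in K}c^+(e)(p-w(e))_+\tag{1}$$
*over admissible pairs, and this minimum is attained with $p\in Q$.*

**Proof:** Given an admissible pair, lower to $p$ the edges of $T^*$ heavier than $p$, and raise to $p$ the edges of $K$ lighter than $p$. Every spanning tree meets $K$, so this is a feasible solution of cost (1).

Conversely, let $w^*$ be feasible and $p=w^*(T^*)$. The edges with $w^*(e)<p$ contain no spanning tree, so $w^*\ge p$ on some cut $K$. The pair $(K,p)$ is admissible, and $w^*$ costs at least (1).

For fixed $K$, the function (1) is piecewise linear with breakpoints among the $w(e)$, and it is nondecreasing for $p\ge w(T^*)$. Its minimum over the admissible interval is therefore attained in $Q$. □

We replace the upper bounds by penalties. The number
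$$\Lambda=1+A(p_0)+\sum_{e\in E}c^+(e)(w(T^*)-w(e))_+$$
exceeds (1) for all $K$ and all $p\in Q$. Let $\gamma$ be the minimum of $1$ and the positive differences between numbers in $Q\cup\{w(e)+b^+(e)\mid e\in E\}$. Define capacities
$$c_p(e)=c^+(e)(p-w(e))_++\frac{\Lambda}{\gamma}\,(p-w(e)-b^+(e))_+ .$$
The capacity of an edge set is the sum of the capacities of its edges. Put
$$F(K,p)=A(p)+c_p(K),\qquad \phi(p)=\min_KF(K,p).$$
For $p\in Q$, the value $F(K,p)$ equals (1) if the pair is admissible, and it is at least $\Lambda$ otherwise. So it suffices to minimize $F$ over all cuts and all $p\in Q$. The inverse problem is infeasible exactly when this minimum is at least $\Lambda$.

We shall use three properties.

(a) Each $c_p(e)$ is nonnegative, nondecreasing and convex in $p$, with at most two breakpoints.

(b) $A$ is convex and strictly decreasing on $[p_0,w(T^*)]$.

(c) For integer data and $p\in Q$, the numbers $A(p)$ and $c_p(e)$ are integers bounded by $(mU)^{O(1)}$.

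### 2.2 Dividing the objective values into phases

A circular order of $V$ *displays* a cut if a side of the cut is consecutive in that order.

**Lemma 2** (Sun, 2026, Theorems 1.2 and 1.4). *Suppose a graph has nonnegative real capacities and minimum cut value $\lambda>0$. With $O(m)$ operations, a deterministic algorithm finds a minimum cut and at most two circular orders such that every cut of capacity at most $\frac{10}{9}\lambda$ is displayed by one of them.*

Sun proves this for every fixed factor below $6/5$, and credits an earlier construction with a smaller factor to Gholami, Hajiaghayi and Mittal. If $\lambda=0$, a graph search finds a minimum cut.

An *interval of $Q$* is a set of consecutive elements of $Q$. Given a circular order and an interval $Q'$ of $Q$, the *circular problem* is to minimize $F(K,p)$ over displayed cuts $K$ and $p\in Q'$.

Near-minimum cuts at one parameter value include the minimum cuts at nearby values; this idea appears in Aissi et al. (2015) and Sun (2026). On its own it may require $\Omega(m)$ families of orders, since the minimum cut value can double from each candidate to the next. We do better by measuring capacities against the budget left after paying $A(p)$. This requires a suitable starting point.

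Call $o\in Q$ *safe* if $\phi(p)\ge A(o)$ for all $p\in Q$ with $p\ge o$.

**Lemma 3.** *The safe values form a nonempty final interval of $Q$, and this interval contains every minimizer of $\phi$ on $Q$.*

**Proof:** The largest element of $Q$ is safe. Since $A$ decreases, every element above a safe one is safe. If $o$ is not safe, then $\phi(p)<A(o)\le\phi(o)$ for some $p\in Q$, so $o$ is not a minimizer. □

The following procedure, the *scan from $o$*, keeps the best value $z$ found so far, together with a pair attaining it. Initially $z=\phi(o)$. As soon as $z<A(o)$, the scan stops and reports that $o$ is not safe. Otherwise, while $Q$ has unprocessed elements above $o$, it takes the least such element $u$ and performs a *phase*:

1. Compute $\phi(u)$ and replace $z$ by $\min\{z,\phi(u)\}$. With this value of $z$, define $B(p)=z-A(p)$ for the rest of the phase.
2. Find the largest $v\in Q$, $v\ge u$, for which the capacity vector
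$$y_v=\frac{c_o}{B(v)}+\frac{c_u-c_o}{B(u)}$$
has minimum cut value at least $9/10$.
3. Apply Lemma 2 to $y_v$. Solve the circular problem on $Q\cap[u,v]$ for each resulting order, update $z$, and mark $Q\cap[u,v]$ as processed.

In Step 2 we have $B(o)\ge0$, and $B$ is concave and strictly increasing, so the denominators are positive. Since $z\le\phi(u)$, the vector $y_u=c_u/B(u)$ has minimum cut value at least $1$. Moreover, $y_v$ is nonincreasing in $v$. Thus $v$ exists, and binary search finds it with $\tilde O(m)$ operations.

**Lemma 4.** *The scan decides whether $o$ is safe. If it is, the scan minimizes $F(K,p)$ over all cuts and all $p\in Q$ with $p\ge o$.*

**Proof:** Consider a phase and a value $p\in[u,v]$. Write $u=(1-\theta)o+\theta p$ with $0<\theta\le1$. Convexity gives $c_u-c_o\le\theta(c_p-c_o)$. Concavity and $B(o)\ge0$ give $B(u)\ge\theta B(p)$. Since also $B(v)\ge B(p)$, we obtain
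$$y_v\le \frac{c_o}{B(p)}+\frac{c_p-c_o}{B(p)}=\frac{c_p}{B(p)}.$$
If $F(K,p)$ is smaller than the value of $z$ after Step 1, then $c_p(K)<B(p)$, so $y_v(K)<1$. By the choice of $v$, one of the orders displays $K$.

By induction, after each phase $z$ is the minimum of $\phi$ on $Q\cap[o,v]$. Both assertions follow. □

**Lemma 5.** *A scan has $O(n\log m)$ phases. For integer data it has $O(\log(mU))$ phases.*

**Proof:** Consider consecutive phases starting at $u$ and $u'$, and let $B$ and $y$ belong to the first. By the maximality of $v$, some cut $K$ has $y_{u'}(K)<9/10$, whereas $y_u(K)\ge1$. With $x=c_o(K)$, this gives
$$\frac{x}{B(u')}<\frac9{10},\qquad \frac{x}{B(u)}-\frac{x}{B(u')}>\frac1{10}.$$
Hence $B(u')>\frac{10}9B(u)$, $B(u)<10x$ and $B(u')>x$.

The function $D(p)=A(o)-A(p)$ is the same in all phases. It satisfies $0<D(u)\le B(u)$ and $D(u')-D(u)=B(u')-B(u)$. Therefore
$$D(u')>\tfrac{10}9D(u),\qquad D(u)<10x,\qquad D(u')>x/10.\tag{2}$$
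The first inequality and property (c) prove the bound for integer data.

For arbitrary data, fix a maximum spanning tree with respect to $c_o$. The largest capacity $\alpha$ of an edge of $K$ under $c_o$ is attained by an edge of this tree. So $\alpha$ takes at most $n-1$ values during the scan, and $0<\alpha\le x\le m\alpha$. By (2), the interval $[D(u),D(u')]$ meets $[\alpha/10,10m\alpha]$. The intervals $[D(u),D(u')]$ of different phases have disjoint interiors, and the ratio of their endpoints exceeds $10/9$. Thus each value of $\alpha$ occurs $O(\log m)$ times. □

By Lemmas 3 and 4, binary search finds the least safe value with $O(\log m)$ scans, and the scan from that value solves the inverse problem. It remains to solve the circular problems.

### 2.3 The problem with arbitrary data

Number the vertices $1,\dots,n$ along a given circular order. The displayed cuts are the cuts $K(i,j)$ with side $\{i+1,\dots,j\}$, where $1\le i<j\le n$.

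**Lemma 6.** *After $\tilde O(m)$ operations of preprocessing, the following take $\tilde O(1)$ operations each:*

1. *evaluating $A(p)$, or the capacity under $c_p$ between two disjoint intervals of vertices, for any $p$;*
2. *minimizing $F(K(i,j),p)$ over an interval of $Q$, for given $i$ and $j$.*

**Proof:** For every term $a(p-r)_+$ in the capacity of an edge with ends $i<j$, store the point $(i,j,r)$ with weights $a$ and $ar$. The required capacity is $p\sum a-\sum ar$, summed over the points with $r<p$ whose first two coordinates lie in the given intervals. A three-dimensional range tree (Bentley, 1980) provides these sums within the stated bounds. Sorted prefix sums give $A(p)$.

A constant number of such queries gives $F(K(i,j),p)$. This function is convex in $p$, so binary search on the signs of consecutive differences finds its minimum. □

We call the second task *testing* the cut $K(i,j)$.

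**Lemma 7.** *The circular problem on $Q'$ can be solved with $\tilde O(m+n\min\{n,|Q'|\})$ operations.*

**Proof:** Testing all displayed cuts takes $\tilde O(n^2)$ operations after preprocessing.

Alternatively, treat each $p\in Q'$ separately, following Mukhopadhyay and Nanongkai (2020) and Gawrychowski et al. (2021). For $i<i'<j<j'$, submodularity gives
$$c_p(K(i,j))+c_p(K(i',j'))\ge c_p(K(i,j'))+c_p(K(i',j)).$$
So the cuts with $i$ in the first half of the indices and $j$ in the second half form a Monge matrix, once its columns are reversed. The algorithm of Aggarwal et al. (1987) finds its minimum from $O(n)$ entries. Recursion on both halves uses $O(n\log n)$ evaluations in all. □

The intervals $Q'$ of the phases of a scan are disjoint, and $|Q|\le2m+1$. By Lemmas 5 and 7, a scan takes $\tilde O(nm+n|Q|)=\tilde O(mn)$ operations. The value $z$ is always some $F(K,p)$ with $p\in Q$, so the sizes of the numbers do not accumulate between phases, and they are polynomial in the input size. We have proved the following.

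**Theorem 1.** *The inverse min-max spanning tree problem under weighted $l_1$ norm with bound constraints can be solved by a deterministic strongly polynomial algorithm with $\tilde O(mn)$ operations.*

### 2.4 The problem with integer data

For integer data there are few phases, so we concentrate on solving one circular problem faster. We begin with a lemma on lower envelopes.

**Lemma 8.** *Let $f_1,\dots,f_r$ be functions that can each be evaluated with $\tilde O(1)$ operations. Suppose the differences $f_{j+1}-f_j$ are continuous and piecewise linear, with their breakpoints contained in given lists of total length $d$. With $\tilde O(r+d)$ operations, we can partition an interval $Q'$ of $Q$ into $\tilde O(r+d)$ intervals, each labelled by an index that minimizes $f_j(p)$ throughout that interval.*

**Proof:** A recursive call receives an interval $X$ of $Q'$ and a list of indices containing a minimizer for every $p\in X$. It also receives the *live* breakpoints, which are those strictly between $\min X$ and $\max X$. Let $d_X$ be their number, counted with multiplicity.

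Separate $j$ from $j+1$ whenever $f_{j+1}-f_j$ has a live breakpoint. This divides the index list into at most $d_X+1$ blocks. Within a block all differences are affine on $X$. So we may compare the functions through the lines interpolating them at $\min X$ and $\max X$, or directly if $|X|=1$. For each block, the lower envelope of these lines partitions $X$ into intervals with distinct labels.

If $d_X=0$, there is one block, and we output its partition. Otherwise we halve $X$ and pass to each half the labels whose intervals meet it. At most one label per block goes to both halves. Thus the two new lists together exceed the old one in length by at most $d_X+1\le2d_X$.

There are $O(\log m)$ levels, and a breakpoint is live in at most one call per level. Hence the lists of each level have total length $O(r+d\log m)$. The work of a call is nearly linear in the size of its input, and the bounds follow. □

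Divide $\{1,\dots,n\}$ into $h\le\lceil\sqrt n\rceil$ consecutive *groups* of size $\lceil\sqrt n\rceil$, the last possibly smaller. Consider two groups $I<J$ and indices $i\in I$, $j\in J$. The vertices strictly between the groups lie on one side of $K(i,j)$. Those before $I$ or after $J$ lie on the other. We can therefore write
$$c_p(K(i,j))=a_i(p)+b_j(p)+\kappa_{ij}(p)+\eta(p),\tag{3}$$
where the four terms are the capacities of the following edges of the cut:

- $a_i$: edges with an end in $I$ and no end in $J$;
- $b_j$: edges with an end in $J$ and no end in $I$;
- $\kappa_{ij}$: edges joining $I$ to $J$;
- $\eta$: edges with no end in $I\cup J$.

For fixed $I$ and $J$, each term depends only on the indices shown. Let $k_{IJ}$ be the number of all edges joining $I$ to $J$, and let $\kappa(p)$ be their total capacity. All these functions are convex, and Lemma 6 evaluates them with $\tilde O(1)$ operations.

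Call the pair $(I,J)$ *heavy* if $\kappa(p)>\eta(p)$ for some $p\in Q'$, and *light* otherwise.

**Lemma 9.** *For integer data there are $O(h\log(mU))$ heavy pairs, and they can be found with $\tilde O(m)$ operations.*

**Proof:** For each heavy pair choose a witness $p\in Q'$ with $\kappa(p)>\eta(p)$. Put the pair in class $t$ if $2^t\le\kappa(p)<2^{t+1}$. By property (c), there are $O(\log(mU))$ classes. Order each class by nondecreasing witness.

Two pairs *cross* if their groups alternate, as in $I<I'<J<J'$. In that case, all edges joining the groups of either pair are counted in the function $\eta$ of the other. Suppose a pair of class $t$, with witness $p$, crosses two earlier pairs of its class. These two pairs contribute disjoint edge sets, and capacities are nondecreasing. So $\eta(p)\ge2^t+2^t>\kappa(p)$, a contradiction.

Hence greedy colouring splits each class into two families without crossings. Each family is an outerplanar graph on the $h$ groups, so it has fewer than $2h$ members.

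Between consecutive breakpoints of $\kappa$, the function $\eta-\kappa$ is convex. Thus $O(k_{IJ}+1)$ binary searches decide whether $(I,J)$ is heavy. The total over all pairs is $\tilde O(m+h^2)=\tilde O(m)$. □

We first test all cuts $K(i,j)$ with $i$ and $j$ in the same group. Let $z_0$ be the least value of $F$ found. For a pair of groups $I<J$ and an index $i\in I$, define the *window*
$$Q_i=\{p\in Q'\mid A(p)+2a_i(p)+\kappa(p)<z_0\}.$$
For $j\in J$, define $Q_j$ in the same way with $b_j$ in place of $a_i$. By convexity each window is an interval of $Q'$, possibly empty, and binary search finds it.

**Lemma 10.** *The windows $Q_i$, $i\in I$, are pairwise disjoint, and so are the windows $Q_j$, $j\in J$. If $(I,J)$ is light and $F(K(i,j),p)<z_0$ for some $i\in I$, $j\in J$ and $p\in Q'$, then $p\in Q_i\cup Q_j$.*

**Proof:** Let $i<i'$ belong to $I$, and take any $j\in J$. The cut $K(i,i')$ is the symmetric difference of $K(i,j)$ and $K(i',j)$, and each of its edges has an end in $I$. Consequently, for $p\in Q'$,
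$$z_0\le F(K(i,i'),p)\le A(p)+a_i(p)+a_{i'}(p)+\kappa(p).$$
If $p$ belonged to both windows, averaging their defining inequalities would contradict this. The argument for $J$ is the same.

For the second assertion, (3) and $\kappa(p)\le\eta(p)$ give
$$A(p)+2\min\{a_i(p),b_j(p)\}+\kappa(p)\le F(K(i,j),p)<z_0.\qquad□$$

So for a light pair, the value $p$ determines one of the two indices of an improving cut. A lower envelope will supply the other.

**Lemma 11.** *For integer data, the circular problem can be solved with $\tilde O(m\sqrt n+n^{3/2}\log U)$ operations.*

**Proof:** Test all cuts whose indices lie in one group or in a heavy pair. By Lemma 9, there are $O(n^{3/2}\log(mU))$ such cuts.

Now let $(I,J)$ be light, and compute its windows. Split $J$ into at most $k_{IJ}+1$ *runs*, separating $j$ from $j+1$ whenever vertex $j+1$ has an edge to $I$. Within a run, $\kappa_{ij}$ does not depend on $j$.

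For each run, apply Lemma 8 to its functions $b_j$. The difference $b_{j+1}-b_j$ involves only edges at vertex $j+1$. So over all runs, both the work and the number of labelled intervals are $\tilde O(\operatorname{vol}J)$, where $\operatorname{vol}J$ is the sum of the degrees in $J$.

Whenever a window $Q_i$, $i\in I$, meets an interval labelled $j'$, test $K(i,j')$. These windows are disjoint. Hence a run with $N$ labelled intervals causes at most $N+|I|$ tests, which are found by merging two sorted lists. Then repeat the procedure with the roles of $I$ and $J$ exchanged.

To prove correctness, suppose an optimal pair $(K(i,j),p)$ has value below $z_0$ and its indices lie in a light pair. By Lemma 10 and symmetry, assume $p\in Q_i$. Let $j'$ be the label at $p$ for the run containing $j$. Then $b_{j'}(p)\le b_j(p)$ and $\kappa_{ij'}=\kappa_{ij}$. By (3), the pair $(K(i,j'),p)$ is also optimal, and we have tested its cut.

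A light pair costs $\tilde O(\operatorname{vol}I+\operatorname{vol}J+(k_{IJ}+1)\sqrt n)$ operations. The sum over all pairs is $\tilde O(hm+(m+h^2)\sqrt n)=\tilde O(m\sqrt n)$. □

By Lemma 5, all scans together have $\tilde O(\log U)$ phases. Using the better of Lemmas 7 and 11 in each phase, we obtain our second result.

**Theorem 2.** *For integer data of absolute value at most $U$, $U\ge2$, the inverse min-max spanning tree problem under weighted $l_1$ norm with bound constraints can be solved deterministically with*
$$\tilde O\big(\min\{m\sqrt n,\ m+n^2\}\log^2U\big)$$
*operations.*

## 3 Reductions to the inverse min-max spanning tree problem and the inverse maximum capacity path problem

In this section we examine what faster algorithms would imply. We first show that the inverse problems can express general convex capacities, and then treat trees and paths in turn. The parameter $p$ plays the role of the sequence of updates in reductions to dynamic problems (Abboud and Vassilevska Williams, 2014; Dahlgaard, 2016).

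### 3.1 Expressing convex capacities

A *cut model* consists of a connected graph $H$, integers $R\ge2$ and $\sigma\ge1$, and a capacity function $f_e$ on $[1,R]$ for each edge. Each $f_e$ is nonnegative, nondecreasing, convex and piecewise linear. Its breakpoints are integers, and it takes integer values at integers. The *size* of the model is the total number of linear pieces, and its *value* is
$$\Phi=\min_{K}\ \min_{1\le p\le R}\Big(\sum_{e\in K}f_e(p)-\sigma p\Big).$$
The minimum is attained at an integer $p$, so $\Phi$ is an integer. In an *$s$-$t$ cut model*, $K$ ranges only over the cuts separating two given vertices $s$ and $t$.

The inverse maximum capacity path problem has the same bounds and cost as in Section 2.1. Its requirement is that a given $s$-$t$ path $P^*$ maximize the least edge weight among all $s$-$t$ paths.

**Lemma 12.** *The value of a cut model of size $S$ can be read off from the optimal cost of an inverse min-max spanning tree instance on the same vertices. The instance has $O(S)$ edges and is constructed with $O(S)$ operations. Its data are integers polynomially bounded in $S,R,\sigma$ and $\max_ef_e(R)$. The same holds for $s$-$t$ cut models and the inverse maximum capacity path problem.*

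**Proof:** Let $H$ have $n$ vertices, and put $L=(n-1)|E(H)|R$. Write
$$f_e(p)=f_e(1)+\sum_ka_k(p-r_k)_+$$
with integers $a_k>0$ and $1\le r_k<R$. Replace $e$ by parallel edges: one of weight $r_k$ with $c^+=La_k$ for each $k$, and one of weight $1-Lf_e(1)$ with $c^+=1$. Raising all of them to at least $p\in[1,R]$ costs $Lf_e(p)+p-1$.

Add a spanning tree $T^*$ of new edges, each with weight $R$, $b^-=R-1$ and $c^-=L\sigma/(n-1)$. Put $b^+=R-w$ on all edges. The remaining costs are $1$ and the remaining bounds are $0$.

The admissible pairs are exactly those with $1\le p\le R$, and $A(p)=L\sigma(R-p)$. The terms $p-1$ sum to less than $L$ over any cut. By Lemma 1, the optimal cost lies in $[L(\sigma R+\Phi),\ L(\sigma R+\Phi+1))$, which determines $\Phi$.

Lemma 1 and its proof also hold for min-max $s$-$t$ paths and $s$-$t$ cuts. In that case use a single new edge $st$, with $c^-=L\sigma$, in place of $T^*$. Negating all weights and exchanging the superscripts $+$ and $-$ gives a maximum capacity path instance. □

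### 3.2 Inverse min-max spanning tree problem with polynomially bounded data

Let $X(i,j)$, $Y(\tau,j)$ and $Z(i,\tau)$ be integers of absolute value at most $M$, where $1\le i,\tau\le k$, $1\le j\le\ell$, $k,\ell\ge2$ and $M\ge1$. A *negative triangle* is a triple with $X(i,j)+Y(\tau,j)+Z(i,\tau)<0$. We construct a cut model with $R=k^2$, in which the integer $\pi(i,\tau)=(\tau-1)k+i$ represents the pair $(i,\tau)$.

Form a cycle from two $s$-$t$ paths. The first has $k^2$ edges, labelled $(i,\tau)$ in lexicographic order. For $i<k$, let $u_i$ be the vertex following edge $(i,k)$. The second has $\ell$ edges, labelled $1,\dots,\ell$. For $j<\ell$, let $v_j$ be the vertex following edge $j$. Write
$$\Delta X(i,j)=X(i+1,j+1)-X(i+1,j)-X(i,j+1)+X(i,j),$$
and add each chord $u_iv_j$ with constant capacity $4M-\Delta X(i,j)\ge0$.

Let $\Gamma(i,j)$ be the capacity of the chords in the cut whose cycle edges are $(i,\tau)$ and $j$. It does not depend on $\tau$. Only the chord $u_iv_j$ contributes to $\Delta\Gamma(i,j)$, and it contributes $-2$ times its capacity. Therefore
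$$\Gamma(i,j)=2X(i,j)-8Mij+g(i)+g'(j)\tag{4}$$
for integers $g(i)$ and $g'(j)$, which prefix sums give in $O(k\ell)$ operations.

Define $\hat y_j$ by linear interpolation of the values
$$\hat y_j(\pi(i,\tau))=2Y(\tau,j)+8Mij-g'(j).$$
Its breakpoints lie in $P=\{\tau k,\ \tau k+1\mid1\le\tau<k\}$. Let $M_0$ be the least positive integer bounding all $|\hat y_j|$, and put
$$\Psi(p)=M_0+4M_0\sum_{r\in P}(p-r)_+,\qquad y_j=\hat y_j+\Psi.$$
The slopes of $\hat y_j$ have absolute value at most $2M_0$. So $y_j$ is nonnegative and convex, with slopes at least $-2M_0$.

Put $\xi_{i\tau}=2Z(i,\tau)-g(i)-\Psi(\pi(i,\tau))$ and $M_1=\max\{M_0,\max|\xi_{i\tau}|\}$, and define
$$x_{i\tau}(p)=\xi_{i\tau}+2M_1|p-\pi(i,\tau)|.$$
Give edge $(i,\tau)$ capacity $x_{i\tau}(p)+2M_1p$ and edge $j$ capacity $y_j(p)+2M_1p$. With $\sigma=4M_1$, this is a cut model of size $O(k^2+k\ell)$.

At $p=\pi(i,\tau)$, we have $x_{i\tau}(p)\ge-M_1$, while every other $x$ is at least $M_1$ and every $y_j$ is nonnegative. Every cut contains at least two cycle edges, and the term $-\sigma p$ cancels exactly two of the summands $2M_1p$. Hence the objective can be negative only if the cycle edges of the cut are precisely $(i,\tau)$ and one edge $j$. By (4), the objective then equals $2(X(i,j)+Y(\tau,j)+Z(i,\tau))$. So $\Phi<0$ if and only if a negative triangle exists, and Lemma 12 yields the following.

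**Theorem 3.** *The existence of a negative triangle can be decided with $O(k^2+k\ell)$ operations and one call to the inverse min-max spanning tree problem under weighted $l_1$ norm. The instance has $k^2+\ell$ vertices, $O(k^2+k\ell)$ edges and integer data bounded by $(k\ell M)^{O(1)}$.*

*Remark 1.* For $k\le\ell\le k^2$, these instances have $m\sqrt n=O(k^2\ell)$, which is the order of the number of triples. Taking $\ell=k$, a bound $O(m^{3/2-\varepsilon})$ for polynomially bounded data gives $O(k^{3-2\varepsilon})$ for negative triangles. That problem is subcubically equivalent to all-pairs shortest paths (Vassilevska Williams and Williams, 2018), for which Alman and Vassilevska Williams (2026) recently found the first truly subcubic algorithm. So Theorem 3 does not show that the exponent $3/2$ is optimal. It shows that lowering it includes a result of that kind.

### 3.3 Inverse min-max spanning tree problem with arbitrary data

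In the *orthogonal vectors problem* we are given $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\{0,1\}^d$, and we ask whether $\langle\alpha_j,\beta_\tau\rangle=0$ for some $j,\tau$. The orthogonal vectors conjecture excludes time $N^{2-\varepsilon}d^{O(1)}$ for every $\varepsilon>0$. It follows from the strong exponential time hypothesis (Williams, 2005).

By appending its complement to each $\beta_\tau$ and zeros to each $\alpha_j$, we may assume that every $\beta_\tau$ has exactly $d/2$ ones. By adding two vectors to the first list and repeating vectors in the second, we may also assume that $\alpha_1$ and $\alpha_N$ are all-one vectors.

The next two reductions share a *base graph*. It has a path $s=v_0,v_1,\dots,v_N=t$, whose $j$th edge has capacity $dN+\sum_l\alpha_j(l)$. It has further vertices $x_1,\dots,x_d$. For $1\le j<N$, the edge $v_jx_l$ has capacity $1+\alpha_{j+1}(l)-\alpha_j(l)\ge0$. Put
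$$\theta=dN+d(N-1)/2+1\le2dN.$$
Any two path edges together have capacity at least $\theta$.

A cut has *type* $(j,\tau)$ if its only path edge is the $j$th, and $x_l$ lies with $t$ exactly when $\beta_\tau(l)=1$. In such a cut, the edges at $x_l$ contribute $j-2+\alpha_j(l)$ if $x_l$ lies with $t$, and $N-j+1-\alpha_j(l)$ otherwise. Its capacity in the base graph is therefore
$$\theta-1+2\langle\alpha_j,\beta_\tau\rangle.\tag{5}$$

For the tree problem, put $\rho=8d\theta$, $R=\rho^N$ and $\sigma=\theta$, and multiply every base capacity by $p$. For each $\tau$ and $l$, add a vertex $y_{\tau l}$ with two edges:

- an edge to $x_l$ of capacity $\theta(2p-\rho^{\tau-1})_+$, which is at least $\theta p$ for $p\ge\rho^{\tau-1}$;
- an edge of capacity $\theta\rho^\tau$, which is at least $\theta p$ for $p\le\rho^\tau$. It goes to $t$ if $\beta_\tau(l)=1$ and to $s$ otherwise.

This is a cut model of size $O(Nd)$. We claim that $\Phi<0$ if and only if an orthogonal pair exists.

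Suppose a cut has capacity below $\theta p$ at some $p\in[\rho^{\tau-1},\rho^\tau]$. It contains no edge at any $y_{\tau l}$, and it omits at least one edge at every other added vertex. If it contained no path edge, all vertices would lie on one side. It cannot contain two path edges. So it has type $(j,\tau)$ for some $j$, and (5) gives $\langle\alpha_j,\beta_\tau\rangle=0$.

Conversely, suppose $\langle\alpha_j,\beta_\tau\rangle=0$. Take $p=\rho^\tau/2$ and the cut of type $(j,\tau)$. Place $y_{\tau'l}$ with $x_l$ if $\tau'\le\tau$, and with its other neighbour if $\tau'>\tau$. Among the added edges, only the constant ones with $\tau'<\tau$ can contribute. Their total is less than $2d\theta\rho^{\tau-1}=p/2$. The capacity of the cut is thus below $(\theta-1)p+p/2<\theta p$. This proves the claim, and Lemma 12 gives the next result.

**Theorem 4.** *Let $0<\varepsilon<1$. Suppose the inverse min-max spanning tree problem under weighted $l_1$ norm can be solved with $O(m^{2-\varepsilon})$ operations, regardless of the size of the numbers. Then the orthogonal vectors problem can be solved with $O((Nd)^{2-\varepsilon})$ operations of the same kind.*

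*Remark 2.* The reduction uses numbers with $O(N\log(Nd))$ bits. To deduce a lower bound, one must therefore assume the orthogonal vectors conjecture for unit-cost arithmetic on unbounded numbers, rather than in its usual word RAM form. Under that assumption, the exponent in Theorem 1 is optimal for sparse graphs, and the dependence on $U$ cannot be removed from Theorem 2.

### 3.4 Inverse maximum capacity path problem

For $s$-$t$ cuts, small numbers suffice. Keep the base capacities constant, and put $R=N$ and $\sigma=2d\theta N$. Join each $x_l$ to $s$ and to $t$. At an integer $p=\tau$, give these edges the respective capacities
$$\theta(\tau^2+1-\beta_\tau(l))\qquad\text{and}\qquad\theta(\tau^2+\beta_\tau(l)),$$
and interpolate linearly. Both functions are increasing and convex, since a $0$-$1$ sequence has first differences at least $-1$ and second differences at least $-2$. Add a new $s$-$t$ path with $N$ edges, the $i$th having capacity $d\theta(i^2+2(N-i)p)$. The resulting $s$-$t$ cut model has size $O(Nd)$.

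At $p=\tau$, the cheapest edge of the new path is the one with $i=\tau$, of capacity $\sigma\tau-d\theta\tau^2$. The new edges at $x_l$ contribute $\theta\tau^2$ if $x_l$ is placed according to $\beta_\tau(l)$, and $\theta$ more otherwise. So, once the new path is cut optimally, the objective equals the base capacity plus $\theta$ for each misplaced $x_l$. It can be less than $\theta$ only for a cut of type $(j,\tau)$. By (5), $\Phi<\theta$ if and only if an orthogonal pair exists. Applying Lemma 12 once more, we obtain the following.

**Theorem 5.** *Assuming the orthogonal vectors conjecture, the inverse maximum capacity path problem under weighted $l_1$ norm with bound constraints cannot be solved in $O(m^{2-\varepsilon})$ time for any $\varepsilon>0$, even for polynomially bounded integer data.*

*Remark 3.* Yang and Zhang (2007) solve this problem by $O(m)$ minimum $s$-$t$ cuts. For polynomially bounded integer data, each takes $m^{1+o(1)}$ time (Chen et al., 2022). Under the conjecture, their method thus has the optimal exponent for paths, whereas Theorem 2 improves it for trees.

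## 4 Concluding remarks

We have reduced the number of operations for the inverse min-max spanning tree problem under weighted $l_1$ norm from $O(m^2)$ to $\tilde O(mn)$ for arbitrary data, and to $\tilde O(\min\{m\sqrt n,\ m+n^2\})$ for polynomially bounded integer data. Two questions remain open. One is whether $\tilde O(m+n^2)$ operations suffice for arbitrary data. The other is whether the recent subcubic methods for shortest paths can lower the exponent $3/2$ on sparse graphs.
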